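# Theory for ICA without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be any random vector in $\mathbb R^n$ with finite nonsingular covariance. It need not be a mixture of independent sources. We construct an explicit measure of dependence $\mathcal D$ and minimize it over the bases of the linear space generated by $X$. For $n=2$, every local solution is global. For every $n$, the value at every local solution is within a factor $Cn^2$ of the minimum, where $C$ is an absolute constant. In particular, invertible mixtures of independent sources with finite variances have no spurious solutions, which answers a question of Kien.

Both statements are optimal among regular criteria, meaning those with a symmetric, nondegenerate quadratic expansion at the Gaussian law that is consistent across dimensions. Over orthogonal transformations of suitable white data, every such criterion has a spurious solution in each dimension $n\ge3$, and loses a factor of order at least $n^2$ for large $n$.

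**AMS Subject Classifications.** Primary 62H25; Secondary 62B10, 90C26.

**Keywords and phrases.** Independent Component Analysis, measure of dependence, spurious local minimum, estimation in Gaussian noise, joint diagonalization.

## 1. Introduction

Independent Component Analysis (ICA) looks for linear coordinates in which the data are as independent as possible [6]. In practice a measure of dependence is minimized by local search, so one needs to know how good its local minima are.

Kien [13] treated mutual information for two sources, one of them Gaussian, and found a unique local solution. For other sources mutual information can have spurious minima [16, 20]. Kien asked for a measure of dependence whose local solution remains unique for arbitrary independent sources. His formulation of the ICA problem is wider still: it starts from any two random variables, with no model behind them. That is the situation of most real data.

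In this paper we study local solutions in that generality and in every dimension. We give one measure $\mathcal D$ such that, for every random vector $X$ with finite nonsingular covariance, every local solution $Y$ satisfies
$$\mathcal D(Y)\le Cn^2\min_{G\in GL(n)}\mathcal D(GX).$$
For two variables the factor is $1$. When independent components exist, the right side is zero, and this settles Kien's question. We then show that no criterion which is regular in the sense of Section 2 can do better on white data. The factor $1$ is impossible for every $n\ge3$, and the order $n^2$ cannot be lowered. The upper bound also holds, under finite fourth moments, for the classical JADE criterion [4].

Spurious optima have previously been excluded for kurtosis criteria [8, 11], for the range criterion with bounded sources [17], and for criteria satisfying a sign condition [14]. The conjecture of Zhai et al. [21] that $\sum W_{ij}^4$ has no spurious maxima on the orthogonal group was proved by Boumal and by Jin (see [12] for both). Finite samples are treated in [1, 2], and spurious optima outside the ICA model are observed in [18]. The ICA guarantees known to us need the model to hold, exactly or up to an error small compared with the non-Gaussianity of the weakest source. Our bound has no such condition.

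Several ingredients of $\mathcal D$ are known. Mixed derivatives of a log-density were used to detect independence in [15, 19], and in Gaussian noise they are conditional cumulants [9]. Separating correlation from the rest of the dependence follows [3]. The resulting function is a third-order diagonalization criterion as in [7], and such criteria are sinusoidal in dimension two [5]. The main new steps are Lemmas 3 and 4, which extend the result in [12] to arbitrary weights and arbitrary perturbations, and the lower bounds.

Section 2 defines the measure and states the two theorems. Section 3 contains five lemmas, Section 4 proves the theorems, and Section 5 is a discussion.

## 2. Information and ICA Problem

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius or Hilbert norm, and $\mathrm{Id}$ for the identity matrix.

**Information.** A random vector $Y=(Y_1,\dots,Y_n)$ is *admissible* if its covariance is finite and nonsingular. It is *white* if it has mean zero and covariance $\mathrm{Id}$. Its mutual information $I(Y)$ is the Kullback–Leibler divergence of its law from the product of its marginals.

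Let $Y$ be admissible with correlation matrix $R$. Standardize each component to obtain $\bar Y$, and put $Z=R^{-1/2}\bar Y$, which is white. Let $N$ be an independent standard Gaussian vector. Define the estimation error and its conditional third moments by
$$\Delta=Z-\mathbb E[Z\mid Z+N],\qquad \tau_{ijk}=\mathbb E[\Delta_i\Delta_j\Delta_k\mid Z+N].$$
Our measure is
$$\mathcal D(Y)=-\frac12\log\det R+\sum_{i\ne j}\sum_k\mathbb E\,\tau_{ijk}^2. \tag{1}$$
By Lemma 1 it is finite, and it vanishes exactly when the components of $Y$ are independent.

**ICA Problem.** Let $X$ be admissible, and let $\mathcal L_X$ be the linear space generated by its components. The bases of $\mathcal L_X$ are the vectors $GX$ with $G$ invertible. We consider
$$\min_{G\in GL(n)}\mathcal D(GX). \tag{2}$$
A *local solution* is a basis $GX$ for which $G$ is a local minimizer. Bases that differ only in order and scales are identified.

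**Regular criteria.** We identify a symmetric tensor $T=(T_{ijkl})$ with the form $T(x)=\sum T_{ijkl}x_ix_jx_kx_l$. It is *positive* if $T(x)>0$ for $x\ne0$. For $W\in O(n)$ put $(W\cdot T)(x)=T(W^\top x)$.

Let $\gamma$ be the standard Gaussian density and let $H_T=\gamma^{-1}\sum T_{ijkl}\partial_{ijkl}\gamma$. If $T$ is positive, this polynomial is bounded below. For small $\varepsilon>0$, the function $(1+\varepsilon H_T)\gamma$ is then the density of a white vector $X_{\varepsilon,T}$ with fourth cumulants $24\varepsilon T$. The vectors $WX_{\varepsilon,T}$ and $X_{\varepsilon,W\cdot T}$ have the same law.

Let $J$ be a nonnegative criterion defined on these laws in every dimension. We call $J$ *regular* if there are quadratic forms $Q_n$ and a constant $\kappa>0$ with the following properties.

* **(R1)** $J(X_{\varepsilon,T})$ is continuous in $T$, and $\varepsilon^{-2}J(X_{\varepsilon,T})\to Q_n(T)$ as $\varepsilon\downarrow0$, uniformly on compact sets of positive tensors.
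* **(R2)** $Q_n$ is invariant under signed permutations, does not involve the entries $T_{iiii}$, and is the restriction of $Q_{n+1}$ to tensors in the first $n$ variables.
* **(R3)** $Q_n(T)\ge\kappa\sum_{i\ne j}(T_{iiij}^2+T_{iijj}^2)$.

Thus, to second order, $J$ ignores labels, signs and an added independent coordinate, and it detects the pairwise cross-cumulants.

Mutual information is regular: expanding the logarithm gives $Q_n(T)=12(\|T\|^2-\sum_iT_{iiii}^2)$. So is the JADE criterion $\sum_{i\ne j}\sum_{k,l}\operatorname{cum}(Y_i,Y_j,Y_k,Y_l)^2$. By Lemma 1, so is $\mathcal D$.

**Main Result.**

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every admissible $X$ in $\mathbb R^n$.*

1. *Every local solution $Y$ of (2) satisfies $\mathcal D(Y)\le Cn^2\min_G\mathcal D(GX)$.*
2. *If $n=2$, every local solution is global. Either it is unique, or every uncorrelated basis is a solution.*
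3. *If $\mathcal L_X$ has a basis $S$ of independent variables, every local solution has independent components. If at most one $S_i$ is Gaussian, then $S$ is the unique local solution.*

**Theorem 2.** *Let $J$ be a regular criterion.*

1. *For every $n\ge3$ there is a white $X$ in $\mathbb R^n$ such that $W\mapsto J(WX)$ has a local minimum on $O(n)$ that is not global.*
2. *There are $c>0$ and $n_0$, depending only on $J$, such that for every $n\ge n_0$ some white $X$ in $\mathbb R^n$ has a local minimizer $W\in O(n)$ with $J(WX)\ge cn^2J(X)>0$.*

For $J=\mathcal D$, these local minima are also local solutions of (2), by Lemma 2.

## 3. Lemmas

The first lemma shows that (1) is a measure of dependence.

**Lemma 1.** *On admissible vectors, $\mathcal D$ has the following properties.*

1. *It is finite and nonnegative, and is unchanged by translating, rescaling or permuting the components.*
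2. *$\mathcal D(Y)=0$ if and only if the components of $Y$ are independent.*
3. *On white vectors it is continuous for convergence in law.*
4. *It is regular.*

*Proof.* We have $\Delta=\mathbb E[N\mid Z+N]-N$, so every moment of $\tau_{ijk}$ is bounded independently of the law of $Z$. Also $\det R\le1$, with equality only for $R=\mathrm{Id}$. The operations in part 1 change $Z$ by a signed permutation. This proves part 1.

The density $p$ of $Z+N$ is smooth and positive, and
$$\log p(x)=\log\gamma(x)+\log\mathbb E\,e^{\langle x,Z\rangle-|Z|^2/2}.$$
The derivatives of the last term are the cumulants of $Z$ given $Z+N=x$. Hence
$$\tau_{ijk}=(\partial_{ijk}\log p)(Z+N). \tag{3}$$
For independent components, $R=\mathrm{Id}$ and $p$ is a product, so $\mathcal D=0$.

Conversely, let $\mathcal D(Y)=0$. Then $Z=\bar Y$, and $\partial_{ij}\log p$ is a constant $c_{ij}$ for each $i\ne j$. If $\pi$ is the product of the marginals of $p$, it follows that
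$$\log\frac p\pi=\sum_{i<j}c_{ij}x_ix_j+\sum_ig_i(x_i).$$
Both $\log p$ and $\log\pi$ are bounded above, and Jensen's inequality bounds them below by a quadratic. So each $g_i$ has at most quadratic growth. Since $p$ and $\pi$ have the same marginals and covariance,
$$\int(p-\pi)\log\frac p\pi=0.$$
The integrand is nonnegative, so $p=\pi$. Dividing by the characteristic function of $N$ shows that $Z$ has independent components.

If white vectors $Z_m$ converge in law to a white vector $Z$, then $p_m$ and its derivatives converge locally uniformly. By (3), the corresponding variables $\tau_{ijk}$ converge in law. They are bounded in $L^4$, which proves part 3.

Finally, for $Z=X_{\varepsilon,T}$, the density $p$ equals the $\mathcal N(0,2\,\mathrm{Id})$ density times $1+\frac\varepsilon4H_T(x/\sqrt2)$. This factor is at least $1/2$ for small $\varepsilon$. So
$$\partial_{ijk}\log p(x)=\frac{3\varepsilon}{2}\sum_lT_{ijkl}x_l+O(\varepsilon^2),$$
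where the remainder grows polynomially in $x$, uniformly on compact sets of positive $T$. This gives (R1) with $Q_n(T)=\frac92\sum_{i\ne j}\sum_{k,l}T_{ijkl}^2$, a form that satisfies (R2) and (R3). $\square$

Next we reduce (2) to the orthogonal group. For any symmetric tensor $\tau=(\tau_{ijk})$ with entries in a real Hilbert space $\mathcal H$, define
$$F_\tau(W)=\sum_{i\ne j}\sum_k\Big\|\sum_{a,b}W_{ia}W_{jb}\tau_{abk}\Big\|^2,\qquad W\in O(n). \tag{4}$$
Rotating the third index does not change this sum. If $\tau$ is diagonal, then
$$F_\tau(W)=\sum_bv_b\big(1-q_b(W)\big),\qquad v_b=\|\tau_{bbb}\|^2,\quad q_b(W)=\sum_iW_{ib}^4. \tag{5}$$

**Lemma 2.** *Let $X$ be white, and let $\tau$ be its tensor, with entries in $L^2$. The local solutions of (2) are the vectors $WX$ with $W$ a local minimizer of $F_\tau$, and $\mathcal D(WX)=F_\tau(W)$. The two problems have the same minimum.*

*Proof.* Every $G\in GL(n)$ can be written uniquely as $DR^{1/2}W$, where $D$ is positive diagonal, $R$ is a nonsingular correlation matrix and $W\in O(n)$. This parametrization is a homeomorphism. The white vector attached to $GX$ is $WX$. By rotation invariance of $N$,
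$$\mathcal D(GX)=-\tfrac12\log\det R+F_\tau(W).$$
The first term is strictly convex in $R$, and its minimum is $0$, at $R=\mathrm{Id}$. $\square$

For a skew-symmetric matrix $K$, write $\partial_Kf$ and $\partial_K^2f$ for the first two derivatives of $f(e^{tK}W)$ at $t=0$. An operator
$$\mathcal G=\partial_{K_0}+\sum_{r\ge1}\partial_{K_r}^2 \tag{6}$$
is nonnegative at any local minimum. The next lemma gives one such operator that increases all the $q_b$ at once, and that hardly moves a column lying near an axis. It does not depend on the weights $v_b$, which is why no lower bound on them will be needed.

**Lemma 3.** *Let $W\in O(n)$ have columns $u_b$, and put $d_b=1-\max_iW_{ib}^2$. There are finitely many skew-symmetric matrices $K_0,K_1,\dots$ such that, for all $b$ and all $x\in\mathbb R^n$,*
$$\mathcal Gq_b(W)\ge\frac{4d_b}{9n},\qquad \sum_{r\ge0}|K_rx|^2\le76|x|^2,\qquad \sum_{r\ge0}|K_ru_b|^2\le152\,d_b. \tag{7}$$

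*Proof.* Put $P_{ia}=W_{ia}^2$. This matrix is doubly stochastic, so each row and column has at most one entry above $1/2$. After permuting rows, we may assume these entries are $P_{aa}$ for $a$ in a set $\Lambda$. For $b\notin\Lambda$ we have $d_b\ge1/2$.

*Step 1: one plane rotation.* Let $e_i$ be the coordinate vectors, and set
$$K_{ia}=e_iu_a^\top-u_ae_i^\top,\qquad \mathcal G_{ia}=\partial_{K_{ia}}^2+W_{ia}\partial_{K_{ia}}.$$
Direct multiplication gives
$$K_{ia}u_b=\delta_{ab}e_i-W_{ib}u_a,\qquad (K_{ia}^2+W_{ia}K_{ia})u_b=\delta_{ab}(2W_{ia}e_i-u_a)-W_{ib}e_i.$$
Writing $u^3$ for the entrywise cube, we have
$$\tfrac14\mathcal G_{ia}q_b=\langle u_b^3,(K_{ia}^2+W_{ia}K_{ia})u_b\rangle+3\sum_jP_{jb}(K_{ia}u_b)_j^2.$$
Therefore
$$\tfrac14\mathcal G_{ia}q_a=3P_{ia}(1-P_{ia})^2+(3P_{ia}-1)(q_a-P_{ia}^2), \tag{8}$$
$$\tfrac14\mathcal G_{ia}q_b=3P_{ib}\sum_jP_{ja}P_{jb}-P_{ib}^2\ \ge\ (3P_{ia}-1)P_{ib}^2\qquad(b\ne a). \tag{9}$$

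*Step 2: a weighted sum.* Define
$$\omega_{aa}=3\quad(a\in\Lambda),\qquad \omega_{ia}=\frac{P_{ia}}{1-P_{ia}}\quad(i,a\notin\Lambda),$$
and let all other weights be zero. The row and column sums of $\omega$ are at most $3$, and $\omega_{ia}(3P_{ia}-1)\ge-P_{ia}$. Put $\mathcal G'=\sum\omega_{ia}\mathcal G_{ia}$.

Let $b\in\Lambda$. By (8), the pair $(b,b)$ contributes at least $\frac92d_b^2$ to $\frac14\mathcal G'q_b$. By (9), the other pairs together contribute at least $-\sum_{i\ne b}P_{ib}^2\ge-d_b^2$. So
$$\tfrac14\mathcal G'q_b\ge3d_b^2\qquad(b\in\Lambda). \tag{10}$$

Let $b\notin\Lambda$, and write $p_i=P_{ib}\le1/2$. There are three kinds of contribution to $\frac14\mathcal G'q_b$.

* By (8) and the identity $\sum_ip_i(q_b-p_i^2)=\sum_ip_i^2(1-p_i)$, the pairs $(i,b)$ give at least $3\sum_{i\notin\Lambda}p_i^2(1-p_i)-\sum_ip_i^2(1-p_i)$.
* By (9), the pairs $(i,a)$ with $i,a\notin\Lambda$ and $a\ne b$ give at least $-\sum_{i\notin\Lambda}p_i^2(1-p_i)$.
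* By (9), the pairs $(a,a)$ with $a\in\Lambda$ give at least $\frac32\sum_{i\in\Lambda}p_i^2$.

Adding these,
$$\tfrac14\mathcal G'q_b\ge\tfrac12q_b\ge\frac1{2n}\qquad(b\notin\Lambda). \tag{11}$$

*Step 3: columns very close to an axis.* Let $\Lambda_0=\{a:d_a\le1/(9n)\}$, a subset of $\Lambda$. Outside $\Lambda_0$, (10) and (11) give $\frac14\mathcal G'q_b\ge d_b/(3n)$. For the remaining columns we use $K_*=\sum_{a\in\Lambda_0}W_{aa}K_{aa}$.

Fix $b$ and put $y=u_b^3-(1-d_b)u_b$. This vector vanishes at the largest entry of $u_b$ in absolute value, and $|y_j|\le|W_{jb}|$ for every $j$. So $|y|^2\le d_b$. Since $Ku_b\perp u_b$, we have $\frac14\partial_Kq_b=\langle y,Ku_b\rangle$ for every skew-symmetric $K$.

Suppose $b\notin\Lambda_0$. Then $|K_*u_b|^2\le\sum_{a\in\Lambda_0}P_{ab}\le d_b$. For $b\in\Lambda$ the last inequality is immediate. For $b\notin\Lambda$ the sum is at most $\sum_{a\in\Lambda_0}d_a\le1/9$. Thus $\frac14\partial_{K_*}q_b\ge-d_b$.

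Suppose $b\in\Lambda_0$. Since $d_b\le1/18$, the term $a=b$ of $\frac14\partial_{K_*}q_b$ is
$$P_{bb}(P_{bb}-q_b)\ge(1-d_b)(1-2d_b)d_b\ge\tfrac56d_b.$$
For $a\ne b$ write $u_a=W_{aa}e_a+\rho_a$, where $|\rho_a|^2=d_a$. The corresponding term is
$$-W_{aa}W_{ab}\langle y,u_a\rangle=P_{aa}P_{ab}(P_{bb}-P_{ab})-W_{aa}W_{ab}\langle y,\rho_a\rangle\ge-|W_{ab}|\sqrt{d_ad_b}.$$
By Cauchy–Schwarz these terms add up to at least $-d_b/3$. Thus $\frac14\partial_{K_*}q_b\ge d_b/2$.

Consequently $\mathcal G=\mathcal G'+\frac2{9n}\partial_{K_*}$ satisfies the first inequality of (7) for every $b$.

*Step 4: sizes.* This operator has the form (6). The matrices $K_r$ with $r\ge1$ are the $\sqrt{\omega_{ia}}\,K_{ia}$, and
$$K_0=gW^\top-Wg^\top,\qquad g_{ia}=\Big(\omega_{ia}+\tfrac2{9n}\mathbf 1_{\{i=a\in\Lambda_0\}}\Big)W_{ia}.$$
The absolute row and column sums of $g$ are at most $4$, so its operator norm is at most $4$. Hence $|K_0x|^2\le64|x|^2$. Also $|K_{ia}x|^2\le2x_i^2+2\langle u_a,x\rangle^2$, so $\sum_{r\ge1}|K_rx|^2\le12|x|^2$. This proves the second inequality of (7), and with it the third for $b\notin\Lambda$.

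For $b\in\Lambda$, we have $\sum_{r\ge1}|K_ru_b|^2\le3d_b+3\sum_{i\ne b}P_{ib}=6d_b$. Moreover
$$K_0u_b=g_{bb}(e_b-W_{bb}u_b)-Wg^\top(u_b-W_{bb}e_b)$$
has length at most $8\sqrt{d_b}$. $\square$

We now pass from diagonal tensors to arbitrary ones.

**Lemma 4.** *Let $\tau$ be any symmetric tensor with entries in $\mathcal H$, and let $\delta\ge0$. Suppose that at $W$ we have $|\partial_KF_\tau|\le\delta\|K\|$ and $\partial_K^2F_\tau\ge-\delta\|K\|^2$ for all skew-symmetric $K$. Then*
$$F_\tau(W)\le Cn^2\big(\min F_\tau+\delta\big),$$
*where $C$ is an absolute constant.*

*Proof.* In this proof $C$ denotes absolute constants. After rotating $\tau$, we may assume that the minimum is attained at $\mathrm{Id}$. Let $\tau^0$ be the diagonal part of $\tau$, and put $\eta=\|\tau-\tau^0\|$. If three indices are not all equal, at least two thirds of their orderings begin with two different indices. By the symmetry of $\tau$,
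$$\eta^2\le\tfrac32F_\tau(\mathrm{Id})=\tfrac32\min F_\tau. \tag{12}$$

Regard $\tau$ and $\tau^0$ as symmetric matrices $A$ and $A^0$ with entries in $\mathcal H^n$, so that $A_{ij}=(\tau_{ijk})_k$. Put $B=WAW^\top$ and $B^0=WA^0W^\top$. Then $F_\tau(W)=\|\operatorname{off}B\|^2$, where $\operatorname{off}$ deletes the diagonal, and $\|B-B^0\|=\eta$.

Take $\mathcal G$ from Lemma 3. Along $e^{tK}W$ the matrix $B$ has derivative $[K,B]=KB-BK$, and the map $[K,\cdot]$ is skew-adjoint. Hence $\mathcal GF_\tau=\Psi(B)$, where $\Psi$ is the quadratic form
$$\Psi(B)=2\langle\operatorname{off}B,[K_0,B]\rangle+2\sum_{r\ge1}\Big(\|\operatorname{off}[K_r,B]\|^2-\langle[K_r,\operatorname{off}B],[K_r,B]\rangle\Big).$$
On symmetric matrices $E$ define a seminorm by
$$\nu(E)^2=\|\operatorname{off}E\|^2+\sum_{r\ge0}\|[K_r,E]\|^2.$$
Since $[K,E]=KE+(KE)^\top$, the second inequality of (7) gives $\nu(E)\le C\|E\|$. Applying this also to $\operatorname{off}E$, we see that the bilinear form of $\Psi$ is bounded by $C\nu(E)\nu(E')$.

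Now $B^0=\sum_bA^0_{bb}\,u_bu_b^\top$. The vectors $A^0_{bb}\in\mathcal H^n$ are orthogonal, with squared norms $v_b$. Therefore $\|[K,B^0]\|^2=2\sum_bv_b|Ku_b|^2$. Put $\Phi=\sum_bv_bd_b$. From (5), (7) and $1-q_b\le2d_b$ we obtain
$$\|\operatorname{off}B^0\|^2\le2\Phi,\qquad \nu(B^0)^2\le C\Phi,\qquad \Psi(B^0)=-\sum_bv_b\,\mathcal Gq_b\le-\frac{4\Phi}{9n}.$$
By (7), $\sum_r\|K_r\|^2\le76n$. The hypothesis on $W$ then gives
$$-Cn\delta\le\Psi(B)\le-\frac{4\Phi}{9n}+C\big(\eta\sqrt\Phi+\eta^2\big).$$
It follows that $\Phi\le Cn^2(\eta^2+\delta)$. Finally $F_\tau(W)\le4\Phi+2\eta^2$, and (12) completes the proof. $\square$

The last lemma shows that all regular criteria have the same shape on matrices whose entries differ from those of $\mathrm{Id}$ by $O(1/n)$. We write $Q_n(\cdot,\cdot)$ for the bilinear form of $Q_n$, and $M_s$, $M_a$ for the symmetric and skew-symmetric parts of $M$. Let $T^0(x)=\sum_ax_a^4$.

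**Lemma 5.** *For a regular criterion there are constants $\alpha_1,\alpha_2\ge\kappa$ and $\alpha_3\ge0$, independent of $n$, with the following property. Let $V=\mathrm{Id}+M$ and $\widetilde V=\mathrm{Id}+\widetilde M$ be curves in $O(n)$, $n\ge4$. Suppose that the entries of $M$, $\widetilde M$ and their first two derivatives are uniformly $O(1/n)$. Then*
$$Q_n(V\cdot T^0,\widetilde V\cdot T^0)=\alpha_1\langle M_s,\widetilde M_s\rangle+\alpha_2\langle M_a,\widetilde M_a\rangle+\alpha_3\operatorname{tr}M\operatorname{tr}\widetilde M+O(1/n),$$
*and the first two derivatives of the remainder are also $O(1/n)$.*

*Proof.* By invariance under sign changes, a product of two entries of $T$ can occur in $Q_n$ only if the same indices appear an odd number of times in both. By the rest of (R2), its coefficient depends only on the pattern of equalities among the indices. So, with different letters denoting different indices,
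$$\begin{aligned}Q_n(T)={}&\sum_{i<j}\varphi\Big(T_{iiij},T_{ijjj},\sum_kT_{ijkk}\Big)+c_1\sum T_{ijkk}^2+c_2\sum T_{ijkl}^2\\&+c_3\sum T_{iijj}^2+c_4\sum_i\Big(\sum_jT_{iijj}\Big)^2+c_5\Big(\sum T_{iijj}\Big)^2.\end{aligned}$$
Here $\varphi$ is a quadratic form symmetric in its first two arguments. Neither $\varphi$ nor the $c_m$ depend on $n$.

Apply (R3) to the tensor with $T_{1112}=x$, $T_{1222}=y$ and $T_{12kk}=s/(n-2)$ for $k>2$, and let $n\to\infty$. This gives $\varphi(x,y,s)\ge\kappa(x^2+y^2)$. Hence
$$\varphi(x,y,-x-y)=\tfrac12\alpha_1(x+y)^2+\tfrac12\alpha_2(x-y)^2$$
with $\alpha_1,\alpha_2\ge\kappa$. In the same way, the tensor with all $T_{iijj}=n^{-2}$ gives $c_5\ge0$.

For $T=V\cdot T^0$ we have $T_{ijkl}=\sum_aV_{ia}V_{ja}V_{ka}V_{la}$. For distinct indices this yields
$$T_{iiii}=1+4M_{ii}+O(n^{-2}),\qquad T_{iiij}=M_{ji}+O(n^{-2}),$$
$$T_{iijj}=O(n^{-2}),\qquad T_{ijkk}=O(n^{-2}),\qquad T_{ijkl}=O(n^{-3}).$$
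Orthogonality of $V$ gives $\sum_{k=1}^nT_{ijkk}=\delta_{ij}$ for all $i,j$. So the third argument of $\varphi$ is $-T_{iiij}-T_{ijjj}$, and $\sum_{i\ne j}T_{iijj}=-4\operatorname{tr}M+O(1/n)$.

The same estimates hold for $\widetilde V$, and by the product rule they hold for two derivatives. On substitution, the terms with $c_1,\dots,c_4$ are $O(1/n)$, and so is $\sum_iM_{ii}\widetilde M_{ii}$. The other terms give the formula, with $\alpha_3=16c_5$. $\square$

## 4. Proof of the Theorems

**Proof of Theorem 1.** By a translation and a change of basis we may take $X$ white. Part 1 then follows from Lemma 2 and from Lemma 4 with $\delta=0$.

Let $n=2$. Up to signs, $W$ has rows $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$. Two angles give the same basis exactly when they agree modulo $\pi/2$. With $A_{ij}=(\tau_{ijk})_k$,
$$F_\tau=2\Big\|A_{12}\cos2\theta+\tfrac12(A_{22}-A_{11})\sin2\theta\Big\|^2=a-b\cos4(\theta-\theta_0)$$
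for some $a$, $\theta_0$ and $b\ge0$. This function is either constant or has exactly one local minimum modulo $\pi/2$. This proves part 2.

In part 3 the minimum is zero. By part 1 and Lemma 1, every local solution has independent components. For uniqueness, take $X$ to be $S$ standardized. By (3), $\tau$ is diagonal, so (5) applies. If $v_b=0$, the log-density of $X_b+N_b$ is quadratic, and so $X_b$ is Gaussian. Hence $F_\tau(W)=0$ forces $q_b=1$ for every non-Gaussian $S_b$, which means that column $b$ is a signed coordinate vector. If this holds for $n-1$ columns, then $W$ is a signed permutation. $\square$

The same proof applies to JADE. For white $X$ with finite fourth moments, take $\mathcal H=\mathbb R^n$ and $\tau_{ijk}=(\operatorname{cum}(X_i,X_j,X_k,X_l))_l$. Then $F_\tau(W)$ is the JADE criterion of $WX$. By Lemma 4, each of its local minima on $O(n)$ is within a factor $Cn^2$ of the global minimum.

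**Proof of Theorem 2.** We begin with a consequence of symmetry. Define orthonormal vectors $z,x,y$ by
$$z_j=\frac1{\sqrt n},\qquad x_j=\sqrt{\frac2n}\cos\frac{2\pi j}n,\qquad y_j=\sqrt{\frac2n}\sin\frac{2\pi j}n,$$
and put $z(t)=z\cos t+x\sin t$. Consider two curves through the reflection $W_0=\mathrm{Id}-2zz^\top$:
$$\mathrm{Id}-2z(t)z(t)^\top\qquad\text{and}\qquad e^{t(xy^\top-yx^\top)}W_0. \tag{13}$$

Permutation matrices commute with $W_0$. Under conjugation by them, the skew-symmetric matrices split into $z\wedge z^\perp$ and $\bigwedge^2z^\perp$. Both representations are irreducible and nontrivial [10, Proposition 3.12], and for $n\ne4$ their dimensions differ.

Let $n\ne4$, and take a smooth function on $O(n)$ that is invariant under these conjugations. By Schur's lemma its gradient at $W_0$ vanishes, and its Hessian is block diagonal and scalar on each summand. The curves (13) are tangent to one summand each. So *$W_0$ is a nondegenerate local minimum as soon as the second derivatives along both curves are positive.*

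*Part 1.* Put $f(W)=\sum W_{ia}^4$, and first let $n=3$. Write $m_k=\sum_jz_j(t)^k$, so that $m_k'(0)=0$ and $m_k''(0)=k(k-2)3^{1-k/2}$. Along the two curves (13), $f$ equals
$$-5+24m_4-32m_6+16m_4^2\qquad\text{and}\qquad\frac{19-8\cos3t}9.$$
The second derivatives at $0$ are $64/9$ and $8$. So $W_0$ is a nondegenerate local minimum of $f$ on $O(3)$.

For any $n\ge3$, let $W_1$ be the direct sum of this $3\times3$ matrix and the identity, and put
$$\Gamma=-\sum_{a\le3}q_a+L\sum_{a>3}q_a.$$
Both sums are stationary at $W_1$. The Hessian of the first term is negative definite on rotations of the first three coordinates. The Hessian of the second term is $-4L\sum_{a>3}|Ke_a|^2$, which vanishes only on those rotations. For large $L$, therefore, $W_1$ is a strict local maximum of $\Gamma$.

Let $W_2$ be $W_1$ with its first column negated. It is also a strict local maximum, with the same value. Its first row, $-(1,2,2,0,\dots,0)/3$, is not a row of $\pm W_1$. Hence $f(W_2W_1^\top)<n$.

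Choose a small closed ball $\mathcal U$ around $W_2$ on which $f(WW_1^\top)<n$ and $\Gamma$ is maximal only at $W_2$. For small $\delta>0$, the function $\Gamma_\delta(W)=\Gamma(W)+\delta f(WW_1^\top)$ satisfies
$$\max_{\partial\mathcal U}\Gamma_\delta<\max_{\mathcal U}\Gamma_\delta<\Gamma_\delta(W_1). \tag{14}$$
Moreover $\Gamma_\delta(W)=\sum_i(W\cdot T)_{iiii}$ for the quartic form
$$T(\xi)=-\sum_{a\le3}\xi_a^4+L\sum_{a>3}\xi_a^4+\delta\sum_j(W_1\xi)_j^4.$$

We now realize this function by $J$. Let $U(\xi)=|\xi|^4$. By (R2), the linear functional $Q_n(U,\cdot)$ is invariant under signed permutations and ignores diagonal entries. So it has the form $T'\mapsto\lambda\sum_{i\ne j}T'_{iijj}$. Here $\lambda>0$, because $Q_n(U)>0$ by (R3). Both $U$ and the full trace $\sum_{i,j}T'_{iijj}$ are rotation invariant. Thus, uniformly in $W$,
$$Q_n\big(W\cdot(U+sT)\big)=c(s)-2\lambda s\,\Gamma_\delta(W)+O(s^2),$$
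where $c(s)$ does not depend on $W$.

Take $s>0$ small, so that $U+sT$ is positive, then take $\varepsilon$ small, and let $X=X_{\varepsilon,U+sT}$. By (R1), the strict inequalities (14) hold with $-J(WX)$ in place of $\Gamma_\delta$. So $J(WX)$ has a local minimum inside $\mathcal U$ whose value exceeds $J(W_1X)$.

*Part 2.* Let $n\ge5$, and let $W_0$ be the reflection in dimension $n$. For $0<\beta\le1/2$ put
$$T=(1-\beta)T^0+\beta\,W_0\cdot T^0,\qquad h(W)=Q_n(W\cdot T).$$
The tensor $T$ is positive, and $h$ is invariant under conjugation by permutations. Since $W_0^2=\mathrm{Id}$ and $Q_n$ ignores $T^0$,
$$h(\mathrm{Id})=\beta^2Q_n(W_0\cdot T^0),\qquad h(W_0)=(1-\beta)^2Q_n(W_0\cdot T^0). \tag{15}$$
By Lemma 5, $Q_n(W_0\cdot T^0)=4\alpha_1+4\alpha_3+O(1/n)$, which is positive for large $n$.

Let $V$ be either curve in (13), and let $\widetilde V=VW_0$. These curves satisfy the hypothesis of Lemma 5, and
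$$h(V)=(1-\beta)^2Q_n(V\cdot T^0)+2\beta(1-\beta)Q_n(V\cdot T^0,\widetilde V\cdot T^0)+\beta^2Q_n(\widetilde V\cdot T^0).$$
The last term is nonnegative and vanishes at $t=0$, so its second derivative there is nonnegative.

On the first curve, $M=-2z(t)z(t)^\top$, and $\widetilde V$ is a rotation by $2t$ in the plane of $z$ and $x$. Lemma 5 gives
$$Q_n(V\cdot T^0)=4\alpha_1+4\alpha_3+O(1/n),$$
$$Q_n(V\cdot T^0,\widetilde V\cdot T^0)=(2\alpha_1+4\alpha_3)(1-\cos2t)+O(1/n).$$
So the second derivative of $h$ is at least $8\kappa\beta-C_J/n$, where $C_J>0$ depends only on $J$. We choose $\beta=C_J/(\kappa n)$. This makes the second derivative positive, and $\beta\le1/2$ for large $n$.

On the second curve,
$$\|M_s\|^2=4+2(1-\cos t)^2,\qquad\|M_a\|^2=2\sin^2t,\qquad\operatorname{tr}M=-2-2(1-\cos t).$$
So the second derivative of $h$ is $4\alpha_2+8\alpha_3+O(1/n)$, which is positive for large $n$.

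Hence $W_0$ is a strict local minimum of $h$ for all $n\ge n_0$. Fix such an $n$ and let $X=X_{\varepsilon,T}$. By (R1), $\varepsilon^{-2}J(WX)\to h(W)$ uniformly on $O(n)$. For small $\varepsilon$ there is therefore a local minimizer $W$ near $W_0$ with $J(WX)\ge\frac12\varepsilon^2h(W_0)$, while $0<J(X)\le2\varepsilon^2h(\mathrm{Id})$. By (15),
$$\frac{J(WX)}{J(X)}\ge\frac{(1-\beta)^2}{4\beta^2}\ge\frac{\kappa^2}{16C_J^2}\,n^2.\qquad\square$$

## 5. Discussion

The question of [13] has a positive answer for independent sources with finite variances in every dimension. For arbitrary white data and regular criteria, it has a positive answer only for two variables. In high dimension the obstruction comes from the sign ambiguity of ICA. The sign changes of the individual sources are joined by the family of all reflections. By Lemma 5, every regular criterion is flat to order $1/n$ in the middle of this family, so a perturbation of size $1/n$ can create a local minimum there.

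Theorem 1 applies to the empirical law of any sample with nonsingular covariance. For independent observations of an invertible mixture of independent sources with finite variances, the empirical minimum tends to zero almost surely, by part 3 of Lemma 1. The values at all empirical local solutions then tend to zero as well. By the same continuity, every limit point of the corresponding orthogonal matrices yields independent components. Thus consistency does not require finding a global minimum. Lemma 4 also covers a search that stops at an approximate second-order stationary point.

The results have limits. We have not optimized $C$, and the bound is informative when the best basis is close to independent. The lower bound concerns the value of the criterion: in its example, each output is still highly correlated with a coordinate of $X$. We have not studied the cost of estimating (1) in high dimension.

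Some hypothesis like regularity is needed in Theorem 2. By Theorem 1, every local minimum of $\max\{\mathcal D(Y),\,Cn^2\min_G\mathcal D(GY)\}$ is global, but this criterion is defined through the solution of the problem. It remains open whether a simple explicit criterion that is nonsmooth, or whose coefficients depend on $n$, can achieve a factor independent of the dimension.

## References

[1] Arora, S., Ge, R., Moitra, A. and Sachdeva, S. (2012). *Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders.* arXiv:1206.5349.

[2] Auddy, A. and Yuan, M. (2023). *Large dimensional independent component analysis: statistical optimality and computational tractability.* arXiv:2303.18156.

[3] Cardoso, J.-F. (2003). *Dependence, correlation and Gaussianity in independent component analysis.* Journal of Machine Learning Research, vol. 4, pp. 1177-1203.

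[4] Cardoso, J.-F. and Souloumiac, A. (1993). *Blind beamforming for non-Gaussian signals.* IEE Proceedings F, vol. 140, pp. 362-370.

[5] Cardoso, J.-F. and Souloumiac, A. (1996). *Jacobi angles for simultaneous diagonalization.* SIAM Journal on Matrix Analysis and Applications, vol. 17, pp. 161-164.

[6] Comon, P. (1994). *Independent component analysis, a new concept?* Signal Processing, vol. 36, pp. 287-314.

[7] De Lathauwer, L., De Moor, B. and Vandewalle, J. (2001). *Independent component analysis and (simultaneous) third-order tensor diagonalization.* IEEE Transactions on Signal Processing, vol. 49, pp. 2262-2271.

[8] Delfosse, N. and Loubaton, P. (1995). *Adaptive blind separation of independent sources: a deflation approach.* Signal Processing, vol. 45, pp. 59-83.

[9] Dytso, A., Poor, H.V. and Shamai, S. (2023). *Conditional mean estimation in Gaussian noise: a meta derivative identity with applications.* IEEE Transactions on Information Theory, vol. 69, pp. 1883-1898.

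[10] Fulton, W. and Harris, J. (1991). *Representation Theory: A First Course.* New York: Springer.

[11] Ge, R., Huang, F., Jin, C. and Yuan, Y. (2015). *Escaping from saddle points: online stochastic gradient for tensor decomposition.* Proc. Conference on Learning Theory, pp. 797-842.

[12] Jin, D. (2026). *Local maxima of the entrywise $\ell_4$ norm on the orthogonal group.* arXiv:2607.12431.

[13] Kien, L.T. (2011). *Theory for the simplest case of ICA.* Journal of Statistical Theory and Applications, vol. 10, no. 4, pp. 539-551.

[14] Kumar, S., Sarkar, P., Bickel, P. and Bean, D. (2024). *Nonparametric evaluation of noisy ICA solutions.* arXiv:2401.08468.

[15] Lin, J.K. (1998). *Factorizing multivariate function classes.* Advances in Neural Information Processing Systems, vol. 10.

[16] Pham, D.-T. and Vrins, F. (2005). *Local minima of information-theoretic criteria in blind source separation.* IEEE Signal Processing Letters, vol. 12, pp. 788-791.

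[17] Pham, D.-T. and Vrins, F. (2006). *Discriminacy of the minimum range approach to blind separation of bounded sources.* Proc. European Symposium on Artificial Neural Networks.

[18] Ribot, A., Seigal, A. and Zwiernik, P. (2025). *Beyond independent component analysis: identifiability and algorithms.* arXiv:2510.07525.

[19] Theis, F.J. (2004). *A new concept for separability problems in blind source separation.* Neural Computation, vol. 16, pp. 1827-1850.

[20] Vrins, F., Pham, D.-T. and Verleysen, M. (2007). *Mixing and non-mixing local minima of the entropy contrast for blind source separation.* IEEE Transactions on Information Theory, vol. 53, pp. 1030-1042.

[21] Zhai, Y., Yang, Z., Liao, Z., Wright, J. and Ma, Y. (2020). *Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group.* Journal of Machine Learning Research, vol. 21.
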